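# Structured Quantum State Reconstruction in Fidelity with Adaptive Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a classical shadow onto a known class of states gives squared Frobenius error $O(H/M)$ from $M$ copies, where $H$ is a logarithmic covering number of the class. For a mixed state of rank $r$, this certifies only an infidelity of $O(\sqrt{rH/M})$. We introduce an adaptive projected classical shadow (APCS) method that still measures one copy at a time and uses $O(\log\log M)$ rounds. For every class with local Bures entropy $H$, and every ground truth in it with eigenvalues $\lambda_i$, the infidelity is $O(\sum_i\min\{\lambda_i,H/M\})$. This is at most $O(rH/M)$. Neither the rank nor the spectrum needs to be known, a ground truth outside the class is allowed at the cost of its approximation error, and the Frobenius guarantee can be kept. For each spectrum, over a wide range of parameters, we construct a class on which no adaptive single-copy protocol does better. For rank-$r$ matrix product operator states on $n$ qubits with bond dimension $D$, the copies sufficient for infidelity $\gamma$ fall from $\widetilde O(rnD^2/\gamma^2)$ to $\widetilde O(rnD^2/\gamma)$.

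## I. Introduction

Quantum state tomography (QST) of an arbitrary $n$-qubit state takes exponentially many copies [3], so large systems can be reconstructed only with prior knowledge. Qin, Lukens, Kirby and Zhu [1] gave a guarantee that covers any such knowledge. Their projected classical shadow (PCS) method averages $M$ Haar-random snapshots [2] and projects the result onto a class $\mathbb X$ containing the ground truth $\rho^\star$. Their main theorem states that, with high probability,
$$\|\rho_{\rm PCS}-\rho^\star\|_F^2\lesssim \frac{\log N_{1/2}(\overline{\mathbb X})}{M}.\tag{1}$$
Here $N_{1/2}(\overline{\mathbb X})$ is the least size of a $1/2$-net of the Frobenius-normalized differences of distinct members of $\mathbb X$. Related guarantees are known for finite classes [5], low-rank states [4], matrix product operators (MPOs) [6], factorized models [7] and noisy data [8].

For mixed states, the Frobenius norm controls fidelity poorly, because fidelity is sensitive to small eigenvalues. Passing through the trace norm, as in Ref. [7], gives a cost proportional to $\gamma^{-2}$ for infidelity $\gamma$. For general mixed states, nonadaptive single-copy measurements cannot avoid this exponent [3].

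Adaptivity restores the $\gamma^{-1}$ scaling for the class of all rank-$r$ states. Chen et al. [10] and Flammia and O'Donnell [11] use $\widetilde O(2^nr^2/\gamma)$ copies. The reduction in Ref. [11], which runs a Frobenius-norm estimator over several rounds, is the closest precedent for our upper bound. It is formulated for that class, takes $r$ as input and loses logarithmic factors. Recent sharp trace-norm bounds [9,12,13] also leave the eigenvectors unrestricted, and so grow with $2^n$. Hypothesis selection [14] handles general finite classes but measures many copies jointly, while Ref. [15] shows an advantage of adaptivity for one structured family. This leaves the question of what fidelity single-copy measurements can reach in the generality of Eq. (1).

In this paper, we determine that rate. In terms of the entropy $H$ of the class and the eigenvalues $\lambda_i$ of $\rho^\star$, it is $S_\lambda(H/M)$, where
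$$S_\lambda(\eta):=\sum_i\min\{\lambda_i,\eta\}.$$
Theorem 1 proves the upper bound for every class. Theorem 2 gives one estimator that satisfies both Eq. (1) and a fidelity bound, under the hypothesis of Ref. [1]. Theorem 3 gives a matching lower bound spectrum by spectrum, and Theorem 4 gives a lower bound for each individual class. These results concern copy complexity. As with exact projection onto a general class, we make no claim of computational efficiency.

Several ingredients are borrowed. Local entropy and estimation by pairwise tests are due to Le Cam and Birgé [18], and we use them in a median-of-means form [19]. Our tests use the Fuchs–Caves measurement [20], and the round schedule resembles that of batched bandits [21]. Tuning a measurement to a rough estimate is standard in quantum estimation [16]; see Ref. [17] for randomized measurements of well-conditioned states. Bounding a one-copy $\chi^2$-divergence is a standard route to lower bounds [22]. The new steps are a snapshot whose variance does not depend on conditioning, a multiscale test that adapts to the spectrum, and a small class that is hard for all single-copy measurements at once.

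*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ for the spectral, trace and Frobenius norms. The fidelity is $\mathcal F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$; squaring it changes the infidelity $1-\mathcal F$ by at most a factor of two. The Bures metric is $d_B=\sqrt{2-2\mathcal F}$. The eigenvalues of $\rho^\star$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau_r=\sum_{i>r}\lambda_i$. Thus $S_\lambda(\eta)=\min_{r\ge0}(\tau_r+r\eta)\ge\min\{1,\eta\}$. A set is *$t$-separated* if its pairwise distances exceed $t$. All constants, including those in $\lesssim$, are universal.

## II. Filtered Classical Shadows

*Single-copy measurements:* A protocol applies a positive operator-valued measure (POVM) to each copy and keeps only classical information. The POVM may depend on earlier outcomes. In a $K$-round protocol, it depends only on outcomes from earlier rounds.

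*Classical shadow:* Measuring a state $\omega$ in a Haar-random basis, with observed vector $\phi$, gives the snapshot $Z=(2^n+1)\phi\phi^\dagger-I$. It is unbiased, and the variance of $\langle A,Z\rangle$ is at most three times the squared Frobenius norm of the traceless part of $A$ [2]. Hence, for Hermitian $A$ and every real $c$,
$$\mathbb EZ=\omega,\qquad \operatorname{Var}\langle A,Z\rangle\le3\|A+cI\|_F^2.\tag{2}$$
We use only Eq. (2), so random Clifford bases work equally well.

*Filtered shadow:* Let $\sigma=\sum_{a=1}^sq_au_au_a^\dagger$ be the spectral decomposition of a known reference state of rank $s$. Set
$$P_a=u_au_a^\dagger,\quad w_a=\frac1{2s}\quad(1\le a\le s),\qquad P_0=I-\sum_{a=1}^sP_a,\quad w_0=\frac12.$$
First apply the measurement with Kraus operators
$$V_{aa}=\sqrt{w_a}P_a\quad(0\le a\le s),\qquad V_{ab}=\sqrt{w_b}P_a+\sqrt{w_a}P_b\quad(0\le a<b\le s).$$
Their squares sum to $\sum_aP_a\sum_bw_b=I$. Then take an ordinary snapshot $Z$ of the post-measurement state and record
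$$Y=\begin{cases}P_aZP_a/w_a&\text{on outcome }(a,a),\\ (P_aZP_b+P_bZP_a)/\sqrt{w_aw_b}&\text{on outcome }(a,b),\ a<b.\end{cases}$$
The two steps together are a measurement on one copy.

**Lemma 1.** *For every input state $\rho^\star$, we have $\mathbb EY=\rho^\star$. If $O$ is Hermitian, $\|O\|\le1$ and $\operatorname{rank}(O+I)\le r$, then*
$$\mathbb E\langle O,Y\rangle^2\le32s\operatorname{tr}(\sigma O^2)+32(r+s)\,d_B^2(\rho^\star,\sigma).\tag{3}$$

The proof is in Appendix A.

*Why filter?* Two rank-$r$ states at infidelity $\gamma$ are separated by such an observable, with both the gap and the second moment of order $\gamma$ (Lemma 2). Eq. (2) bounds its variance by $O(r)$, so a test costs $O(r/\gamma^2)$ copies. With a rank-$r$ reference accurate to infidelity $O(\gamma)$, Eq. (3) lowers the variance to $O(r\gamma)$ and the cost to $O(r/\gamma)$.

## III. Adaptive Projected Classical Shadow (APCS) for QST

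Let $\mathbb X$ be a nonempty closed set of states. Let $h_B(t)$ be the logarithm of the largest size of a $t$-separated subset of $\mathbb X$ lying within distance $2t$ of one point of $\mathbb X$, in the Bures metric. The *local entropy* is
$$H_B(\epsilon)=\sup_{t\ge\epsilon}h_B(t).$$
Define $h_F$ and $H_F$ in the same way for the Frobenius metric. For a finite class, all these quantities are at most $\log|\mathbb X|$.

*Projection by tournament:* Fix a metric $d$ and an ordered list $\mathcal N$ forming a maximal $\epsilon$-separated subset of $\mathbb X$. For each scale $t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$, scan the list and keep every point farther than $t$ from all points already kept. Call the result $\mathcal N_t$. Each $x\in\mathcal N$ has a representative $x_t\in\mathcal N_t$ that lies within $t$ of $x$ and comes no later in the list.

Split the data into an odd number $L$ of independent batches. Points $x,y\in\mathcal N$ with $100t<d(x,y)\le200t$ play a match: each batch votes between $x_t$ and $y_t$, and the majority decides. The *score* of a point is its largest distance to a point that beats it, or zero if there is none. The tournament returns a point of least score.

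*Rounds:* Given $T\ge1$ and $K\ge1$, use $d=d_B$ and $\epsilon=T^{-1/2}$. Define
$$\epsilon_k(r)^2=2^{K-k}\Big(\frac rT\Big)^{1-2^{-k}},\qquad \Phi_k(\rho)=\min_{\text{states }\omega}\big\{d_B(\rho,\omega)+\epsilon_k(\operatorname{rank}\omega)\big\},\tag{4}$$
and let $\rho^{[k]}$ be a minimizer. Round $k=1,\dots,K$ has four steps.

1. Collect fresh snapshots. They are ordinary if $k=1$, and otherwise filtered with reference $\sigma=(\hat\rho_{k-1})^{[k-1]}$.
2. Order $\mathcal N$ by increasing $\Phi_k$.
3. For $a,b\in\mathcal N_t$ with $a$ listed first, let $O$ be the observable of Lemma 2 for $\alpha=a^{[k]}$ and $\beta=b$. A batch with mean snapshot $\bar Y$ votes for $a$ if $\langle O,\bar Y-(\alpha+\beta)/2\rangle>0$, and otherwise for $b$.
4. Let $\hat\rho_k$ be the output of the tournament.

The estimator is $\rho_{\rm APCS}=\hat\rho_K\in\mathbb X$. Appendix B specifies the batch sizes and takes $T$ proportional to $M/H$.

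**Theorem 1.** *Let $H\ge\max\{1,H_B(M^{-1/2})\}$. APCS uses at most $M$ copies in at most $\lceil\log_2\log_2(4M)\rceil$ rounds. For every state $\rho^\star$, with probability at least $1-e^{-H}$,*
$$1-\mathcal F(\rho_{\rm APCS},\rho^\star)\ \lesssim\ \min_{\rho\in\mathbb X}\big[1-\mathcal F(\rho,\rho^\star)\big]+\sum_i\min\Big\{\lambda_i,\frac HM\Big\}.\tag{5}$$
*If only $K$ rounds are allowed, the same holds with the sum replaced by $\min_{r\ge1}\{\tau_r+(rH/M)^{1-2^{-K}}\}$.*

The proof is in Appendix B. For $\rho^\star\in\mathbb X$ of rank $r$, one round gives infidelity $O((rH/M)^{1/2})$, two rounds give $O((rH/M)^{3/4})$, and the full protocol gives $O(rH/M)$. The next theorem uses the covering number of Ref. [1] and retains the bound in Eq. (1).

**Theorem 2.** *Let $|\mathbb X|\ge2$, $M\ge2$ and $h=\log N_{1/2}(\overline{\mathbb X})$. There is a single-copy protocol on $M$ copies whose output $\hat\rho\in\mathbb X$ satisfies, for every $\rho^\star\in\mathbb X$ and with probability at least $1-e^{-h}$,*
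$$\|\hat\rho-\rho^\star\|_F^2\lesssim\frac hM\qquad\text{and}\qquad1-\mathcal F(\hat\rho,\rho^\star)\lesssim S_\lambda\Big(\frac{h\log M}M\Big).$$

The proof is in Appendix C. The factor $\log M$ cannot be removed under this hypothesis, as we show at the end of Appendix D. This is why Theorem 1 uses Bures entropy.

### Low-rank states

Suppose $\mathbb X=\{AA^\dagger:A\in\mathbb A\}$, where $\mathbb A\subset\mathbb C^{2^n\times r}$ consists of matrices of unit Frobenius norm and is invariant under right multiplication by unitaries. By Eq. (F1), states within Bures distance $2t$ of $AA^\dagger$ have factors within Frobenius distance $2t$ of $A$. Also, $t$-separated states have $t$-separated factors. So $H_B$ is at most the local Frobenius entropy of $\mathbb A$.

For unrestricted factors, a volume bound gives $H_B\lesssim2^nr$, in agreement with the rate of Refs. [10,11]. Now let $A$ be a tensor train of bond dimension at most $D$ with its column index on one core, which is the low-rank MPO model of Ref. [7]. Differences of factors have bond dimension at most $2D$, so Eq. (F5) gives $H_B\lesssim(n+r)D^2\log(2n)$.

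**Corollary 1.** *In this model, $O(r(n+r)D^2\log(2n)/\gamma)$ single-copy measurements give infidelity $\gamma$ with probability at least $0.99$.*

### MPO states

Let $\mathbb X_D$ be the set of density matrices that are MPOs of bond dimension at most $D$, with no restriction on rank. By Eq. (F5), it contains a Frobenius $(1/M)$-net of logarithmic size $O(nD^2\log(2nM))$. Apply Theorem 1 to this net and bound the approximation error by Eq. (C1).

**Corollary 2.** *For every $\rho^\star\in\mathbb X_D$, with probability at least $1-e^{-nD^2\log(2nM)}$,*
$$1-\mathcal F(\rho_{\rm APCS},\rho^\star)\lesssim\sum_i\min\Big\{\lambda_i,\frac{nD^2\log(2nM)}M\Big\}.$$

**Table I.** Copies sufficient for infidelity $\gamma$ on a mixed ground truth of rank $r$, up to constants. The PCS column combines Eq. (1) with Eq. (C1).

| Class | PCS with exact projection [1] | APCS |
|---|---|---|
| Any $N$ states | $r\log N/\gamma^2$ | $r\log N/\gamma$ |
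| $\log N_{1/2}(\overline{\mathbb X})=h$ | $rh/\gamma^2$ | $(rh/\gamma)\log(2rh/\gamma)$ |
| $\mathbb X_D$ | $rnD^2\log n/\gamma^2$ | $(rnD^2/\gamma)\log(2rnD/\gamma)$ |

## IV. Optimality Results

In this section, we first show that Eq. (5) has the right dependence on $H$, $M$ and the entire spectrum.

**Theorem 3.** *There is a constant $C$ such that the following holds. Let $Cn\le H\le2^{n/2}/C$ and $M\ge1$, and let $\lambda$ be any probability vector with at most $2^n/C$ nonzero entries. Put $\eta=\min\{1,H/(384M)\}$. There is a class of $\lfloor e^H\rfloor$ states on $n$ qubits, all with spectrum $\lambda$, such that every adaptive single-copy protocol on $M$ copies has*
$$1-\mathcal F(\hat\rho,\rho^\star)\ge\frac{S_\lambda(\eta)}8\qquad\text{and}\qquad\|\hat\rho-\rho^\star\|_F^2\ge\frac{\eta\,(1-S_\lambda(\eta))}2$$
*with probability at least $1-4e^{-H/12}$, when $\rho^\star$ is uniform on the class.*

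The proof is in Appendix D. Since $S_\lambda(\eta)\ge S_\lambda(H/M)/384$, the first inequality matches Theorem 1 up to a constant. The second shows that adaptivity cannot improve the worst-case Frobenius rate $H/M$ whenever $S_\lambda(\eta)\le1/2$.

A particular class may be easier than this worst case. The next theorem limits how much easier, even for joint measurements.

**Theorem 4.** *Let $\mathbb X$ be any class and let $t>0$. Suppose a measurement on $M$ copies, possibly joint, achieves $d_B(\hat\rho,\rho^\star)\le t/2$ with probability at least $2/3$ for every $\rho^\star\in\mathbb X$. Then $M\ge h_B(t)/(800nt^2)$.*

The proof is in Appendix E. For a class of rank at most $r$ with $h_B(t)$ comparable to $H$, APCS therefore uses at most $O(rn)$ times as many copies as the best joint measurement designed for that class.

## V. Conclusion

The covering-number guarantee for classical shadows extends from the Frobenius norm to fidelity once the snapshots are filtered through a running estimate. Each eigenvalue of the ground truth contributes the smaller of its own size and $H/M$ to the error. In the range of Theorem 3, no single-copy method improves on this for all classes. Two problems remain: implementing the tournament efficiently for tensor-network classes, and finding the exact single-copy rate of each individual class.

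## Appendix A: Proof of Lemma 1

By Eq. (2), $\mathbb E[Z\mathbf 1_{\text{outcome }(a,b)}]=V_{ab}\rho^\star V_{ab}$. Hence $\mathbb EY=\sum_{a,b=0}^sP_a\rho^\star P_b=\rho^\star$.

Put $p_a=\operatorname{tr}(P_a\rho^\star)$ and $x_{ab}=\|P_aOP_b\|_F^2$. Conditionally on any outcome, Eq. (2) gives
$$\mathbb E\langle A,Z\rangle^2\le3\|A+cI\|_F^2+\|A\|^2,$$
which is at most $4\|A\|_F^2$ for $c=0$. The outcomes contribute to $\mathbb E\langle O,Y\rangle^2$ as follows.

- Outcome $(a,b)$ with $a<b$ has probability $w_bp_a+w_ap_b$. Taking $A=P_aOP_b+P_bOP_a$ bounds its contribution by $8(p_a/w_a+p_b/w_b)x_{ab}$.
- Outcome $(a,a)$ with $a\ge1$ contributes at most $4(p_a/w_a)x_{aa}$.
- For outcome $(0,0)$, take $A=P_0OP_0$ and $c=1$. The matrix $A+I=P_0(O+I)P_0+(I-P_0)$ has squared Frobenius norm at most $4r+s$. The contribution is at most $2p_0(12r+3s+1)$.

For $a\ge1$ we have $\sum_bx_{ab}=\|Ou_a\|^2\le1$. Also $\sum_{b\ge1}x_{0b}\le s$. Summing gives
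$$\mathbb E\langle O,Y\rangle^2\le16s\sum_{a\ge1}p_a\|Ou_a\|^2+24(r+s)p_0.$$
Set $q_0=0$. By Eq. (F2), $\sum_{a\ge0}(\sqrt{p_a}-\sqrt{q_a})^2\le d_B^2(\rho^\star,\sigma)$. Substituting $p_a\le2q_a+2(\sqrt{p_a}-\sqrt{q_a})^2$ for $a\ge1$ proves Eq. (3). ∎

## Appendix B: Proof of Theorem 1

*Parameters.* Let $K\le K_*:=\lceil\log_2\log_2(4T)\rceil$ and $T_k=2^{k-K+1}T$. Round $k$ uses $L_k$ batches of size $m_k=\lceil C_0T_k\rceil$, where $L_k$ is the least odd integer at least $14H+K-k+2$. The constant $C_0$ is fixed below.

Since $\sum_j(j+1)2^{-j}<\infty$ and $K^2\lesssim T$, the total number of copies is at most $C_1TH$ for a constant $C_1\ge1$. Take $T=M/(C_1H)$. If $T<1$, both claimed bounds hold for any output, so assume $T\ge1$. As $\epsilon\ge M^{-1/2}$, we have $H_B(\epsilon)\le H$.

*Induction.* Let $x\in\mathcal N$ be nearest to $\rho^\star$, and put
$$\xi_k=d_B(x,\rho^\star)+\Phi_k(\rho^\star).$$
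Then $\xi_k\ge\epsilon_k(1)\ge\epsilon$. The function $\Phi_k$ is $1$-Lipschitz for $d_B$, so $\Phi_k(x)\le\xi_k$. We claim that
$$d_B(\hat\rho_k,x)\le200\xi_k\tag{B1}$$
fails with probability at most $2^{k-K-1}e^{-H}$, conditionally on any history in which it held in the earlier rounds.

If $\xi_k\ge\epsilon_k(T)$, then $\xi_k\ge1$ and Eq. (B1) is automatic. Otherwise choose a real $R\in[1,T]$ with $\epsilon_k(R)=\xi_k$, and set $\Xi=\epsilon_{k-1}(R)$. Eq. (4) gives
$$\Xi\ge\xi_k,\qquad R\,\Xi^2=T_k\xi_k^4,\qquad\text{and hence}\qquad R\le T_k\xi_k^2.\tag{B2}$$

*The reference state.* Let $k\ge2$. The state $(\rho^\star)^{[k]}$ has rank at most $R$. Using it as a candidate in $\Phi_{k-1}(\rho^\star)$ gives $\xi_{k-1}\le\xi_k+\Xi\le2\Xi$. By the induction hypothesis, both $d_B(\hat\rho_{k-1},\rho^\star)$ and $\Phi_{k-1}(\hat\rho_{k-1})$ are at most $201\xi_{k-1}\le402\Xi$. The reference $\sigma$ and its rank $s$ therefore satisfy
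$$d_B(\sigma,\rho^\star)\le804\,\Xi,\qquad s\le402^4R.\tag{B3}$$
The second bound follows from $\epsilon_{k-1}(s)\le402\epsilon_{k-1}(R)$, because $\epsilon_{k-1}$ is a power function with exponent at least $1/4$.

*One vote.* Fix a scale $t\ge\xi_k$ and a point $z\in\mathcal N_t$ with $98t\le d_B(x_t,z)\le202t$. Write $\{a,b\}=\{x_t,z\}$ with $a$ listed first. By the ordering,
$$\Phi_k(a)\le\Phi_k(x_t)\le\Phi_k(x)\le\xi_k.$$
Thus $\alpha=a^{[k]}$ has rank at most $R$ and lies within $t$ of $a$. The gap $g$ in Lemma 2 satisfies $(97t)^2\le g\le2(203t)^2$.

Let $\omega\in\{\alpha,\beta\}$ be the state corresponding to $x_t$. Then $d_B(\omega,\rho^\star)\le3t$. With $\nu(\rho)=\sqrt{\operatorname{tr}(O^2\rho)}$, we have $\nu(\omega)\le\sqrt g$. Eq. (F4) gives
$$\nu(\rho^\star)\le\sqrt g+3t,\qquad|\langle O,\rho^\star-\omega\rangle|\le3t(2\sqrt g+3t)\le g/4.$$
At $\omega$, the voting statistic equals $\pm g/2$, with the sign that favors $x_t$. A vote for $z$ therefore requires $|\langle O,\bar Y-\rho^\star\rangle|\ge g/4$.

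For $k\ge2$, Eqs. (B3) and (F4) give $\nu(\sigma)\lesssim t+\Xi$. By Lemma 1, the variance of one snapshot along $O$ is $\lesssim R(t^2+\Xi^2)$. For $k=1$ the same bound holds, since Eq. (2) gives $3\|O+I\|_F^2\le12R$ and $\Xi^2=2^K\ge1$. By Eq. (B2),
$$R(t^2+\Xi^2)\le2T_k\xi_k^2t^2.$$
Chebyshev's inequality bounds the probability of a vote for $z$ by a constant times $T_k\xi_k^2/(m_kt^2)$. Choose $C_0$ so that this is at most $(\xi_k/4t)^2$. Lemma 3 then gives Eq. (B1), except with probability $2e^{8H}2^{-L_k}\le2^{k-K-1}e^{-H}$. This proves the claim.

*The final error.* With probability at least $1-e^{-H}$, every round succeeds and $d_B(\hat\rho_K,\rho^\star)\le201\xi_K$. The normalized truncation of $\rho^\star$ to its top $r$ eigenvalues has fidelity $\sqrt{1-\tau_r}$ with $\rho^\star$. Hence, for every $r\ge1$,
$$\xi_K\le d_B(\rho^\star,\mathbb X)+\epsilon+\sqrt{2\tau_r}+\epsilon_K(r).$$
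Since $\epsilon\le\epsilon_K(r)$, squaring gives the $K$-round bound.

For $K=K_*$ we have $T^{2^{-K}}\le2$, so $\epsilon_K(r)^2\le2r/T$. Moreover $\min_{r\ge1}(\tau_r+r/T)\le2S_\lambda(1/T)$, which gives Eq. (5). If more than $K_*$ rounds are allowed, use $K_*$ of them, since Eq. (5) implies every $K$-round bound. ∎

## Appendix C: Proof of Theorem 2

*Entropy.* Let $v_1,\dots,v_N$ be a smallest $1/2$-net of the normalized differences, so $N=e^h\ge2$. Define the seminorm $|A|_*=\max_j|\langle v_j,A\rangle|$ on Hermitian matrices. Unit vectors at distance at most $1/2$ have inner product at least $7/8$. Thus $|x-y|_*\ge\frac78\|x-y\|_F$ for $x,y\in\mathbb X$.

The dual Sudakov inequality [24] states that a Euclidean unit ball is covered by $\exp(O((\mathbb E|G|_*)^2/u^2))$ seminorm balls of radius $u$, where $G$ is a standard Gaussian vector. Here $\mathbb E|G|_*\le\sqrt{2\log 2N}$. A Frobenius ball of radius $2t$ is therefore covered by $e^{O(h)}$ seminorm balls of radius $7t/16$. Each contains at most one point of a $t$-separated subset of $\mathbb X$. So $h_F(t)\le H_1:=C_2h$ for all $t>0$, where we take $C_2\ge2$.

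*Frobenius estimate.* Use half of the copies for ordinary snapshots, in an odd number $L\ge14H_1+1$ of batches of size $T$, with $T$ of order $M/H_1$. If there are too few copies for this, both claims are trivial. Run the tournament in the Frobenius metric with $\epsilon=T^{-1/2}$, letting each batch vote for the point nearer to its mean.

Let $x\in\mathcal N$ be within $\epsilon$ of $\rho^\star$, and let $\delta=\|x_t-z\|_F\ge98t$. Since $\|x_t-\rho^\star\|_F\le2t$, a vote for $z$ requires
$$|\langle x_t-z,\bar Z-\rho^\star\rangle|\ge\delta^2/2-2t\delta\ge\delta^2/4.$$
By Eq. (2), this has probability at most $48/(T\delta^2)\le(\epsilon/4t)^2$. By Lemma 3, the output $\hat\rho_F$ lies within $201\epsilon$ of $\rho^\star$, except with probability $e^{-H_1}$.

*Fidelity estimate.* For every state $\rho$ and integer $r\ge0$,
$$1-\mathcal F(\rho,\rho^\star)\le\tfrac12\|\rho-\rho^\star\|_1\le\tau_r+\sqrt r\,\|\rho-\rho^\star\|_F.\tag{C1}$$
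The first inequality is Eq. (F3). For the second, let $\rho^\star_r$ be the unnormalized top-$r$ part of $\rho^\star$. The positive spectral projector $\Pi$ of $\rho^\star_r-\rho$ has rank at most $r$, and
$$\operatorname{tr}(\rho^\star-\rho)_+\le\tau_r+\langle\Pi,\rho_r^\star-\rho\rangle\le\tau_r+\langle\Pi,\rho^\star-\rho\rangle.$$

Let $\mathbb X'$ be a maximal $(1/M)$-separated subset of $\mathbb X$ in the Frobenius metric. By Eq. (F6), $\log|\mathbb X'|\le H_1\lceil\log_2 2M\rceil$. Apply Theorem 1 to $\mathbb X'$ with this value of $H$ and the remaining copies. By Eq. (C1), the approximation error is at most $S_\lambda(1/M)$. The output $\hat\rho_B$ therefore satisfies the second claimed bound, except with probability $e^{-H_1}$.

*Combination.* Among the states of $\mathbb X$ within Frobenius distance $201\epsilon$ of $\hat\rho_F$, return one nearest to $\hat\rho_B$ in the Bures metric. When both estimates succeed, $\rho^\star$ is a candidate, so each error bound grows by at most a factor of two in its metric. The failure probability is at most $2e^{-H_1}\le e^{-h}$. ∎

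## Appendix D: Proof of Theorem 3

Let $r$ be the number of nonzero $\lambda_i$. Write the Hilbert space as $\mathbb C^r\oplus\mathbb C^\ell$, with $\ell=2^n-r\ge2^{n-1}$. Put $\mu_i=\min\{\lambda_i,\eta\}$ and $S=\sum_i\mu_i\ge\eta$. Below, $\sqrt\mu$ and $\sqrt{\lambda-\mu}$ are diagonal $r\times r$ matrices. For an isometry $G\in\mathbb C^{\ell\times r}$, define
$$A_G=\begin{bmatrix}\sqrt{\lambda-\mu}\\ G\sqrt\mu\end{bmatrix},\qquad\rho_G=A_GA_G^\dagger,\qquad\bar\rho=\operatorname{diag}(\lambda-\mu)\oplus\frac S\ell I.$$
Since $A_G^\dagger A_G=\operatorname{diag}(\lambda)$, every $\rho_G$ has spectrum $\lambda$.

Refining a POVM loses no information, so we consider rank-one POVMs $\{\phi\phi^\dagger\}$. Sums over $\phi$ are to be read as integrals for continuous outcomes. Write $\phi=(a,b)$, so that $\sum_\phi bb^\dagger=I_\ell$, and put $y=\sqrt{\lambda-\mu}\,a$. The outcome probabilities under $\rho_G$ and $\bar\rho$ are
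$$p_G=\|y+\sqrt\mu\,G^\dagger b\|^2,\qquad q=\|y\|^2+S\|b\|^2/\ell.$$
Outcomes with $q=0$ have $p_G=0$ and are omitted. Define $\chi(G)^2=\sum_\phi(p_G-q)^2/q$.

*Step 1: the mean for one POVM.* For Haar-random $G$, the vector $G^\dagger b$ is distributed as $\|b\|(z_1,\dots,z_r)$, with $z$ uniform on the unit sphere of $\mathbb C^\ell$. Hence $p_G-q$ is distributed as
$$2\|b\|\operatorname{Re}\sum_i\bar y_i\sqrt{\mu_i}z_i+\|b\|^2\sum_i\mu_i\big(|z_i|^2-1/\ell\big).$$
The two sums are uncorrelated. The $|z_i|^2$ are negatively correlated, each with variance at most $\ell^{-2}$. Therefore
$$\mathbb E(p_G-q)^2\le\frac{2\|b\|^2}\ell\sum_i\mu_i|y_i|^2+\frac{\|b\|^4}{\ell^2}\sum_i\mu_i^2\le\frac{2\eta\|b\|^2}\ell\,q.$$
Dividing by $q$ and summing gives $\mathbb E\chi(G)^2\le2\eta$.

*Step 2: the tail for one POVM.* The set $\{G':\chi(G')^2\le4\eta\}$ has measure at least $1/2$. By concentration on the unitary group [25], the Frobenius $u$-neighborhood of such a set has measure at least $1-2e^{-c\ell u^2}$. So, except with probability $2e^{-c\sqrt\ell}\le e^{-H}$, some $G'$ in the set has $\|G-G'\|_F\le\ell^{-1/4}$.

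For such a pair, put $v=\sqrt\eta\,\|(G-G')^\dagger b\|$. Using $q\ge\eta\|b\|^2/\ell$, we have
$$|\sqrt{p_G}-\sqrt{p_{G'}}|\le v,\qquad\sum_\phi v^2\le\frac\eta{\sqrt\ell},\qquad v^2\le\sqrt\ell\,q.$$
Thus $\sum v^4/q\le\eta$. By Cauchy–Schwarz,
$$\sum\frac{v^2p_{G'}}q\le\sum v^2+\Big(\sum\frac{v^4}q\Big)^{1/2}\chi(G')\le3\eta.$$
Since $(p_G-p_{G'})^2\le8v^2p_{G'}+2v^4$, the triangle inequality gives $\chi(G)\le2\sqrt\eta+\sqrt{26\eta}<8\sqrt\eta$. Consequently
$$\mathbb P\big(\chi(G)^2>64\eta\big)\le e^{-H}.\tag{D1}$$

*Step 3: one class for all POVMs.* Draw $N=\lfloor e^H\rfloor$ independent Haar isometries $G_j$. For every POVM, $\chi(G)^2$ is a polynomial of degree at most four in the $2\ell r$ real coordinates of $G$. These polynomials form a vector space of dimension $V\le(2\ell r+1)^4\le2^{8n}$.

The positivity sets of a $V$-dimensional function space have VC dimension at most $V$. Their empirical frequencies in $N$ samples deviate uniformly from their probabilities by $O(\sqrt{V/N})$ in expectation [26]. Since $H\ge Cn$, Eq. (D1) and Markov's inequality show that, with probability at least $3/4$,
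$$\frac1N\,\#\{j:\chi(G_j)^2>64\eta\}\le e^{-H/3}\quad\text{for every POVM.}\tag{D2}$$

Next take a $1/4$-net of the unit sphere of $\mathbb C^r$ with at most $9^{2r}$ points. The norm $\|G_j^\dagger G_k\|$ is at most twice the maximum of $|u^\dagger G_j^\dagger G_ku'|$ over net points $u,u'$. For $j\ne k$, each such value exceeds $1/4$ with probability $(15/16)^{\ell-1}$. For large $C$, we have $N^29^{4r}(15/16)^{\ell-1}\le1/4$. We may therefore fix a sample that satisfies Eq. (D2) and has $\|G_j^\dagger G_k\|\le1/2$ for all $j\ne k$.

For $j\ne k$, Eq. (F1) now gives
$$\mathcal F(\rho_{G_j},\rho_{G_k})=\big\|\operatorname{diag}(\lambda-\mu)+\sqrt\mu\,G_j^\dagger G_k\sqrt\mu\big\|_1\le1-S/2.$$
Corresponding columns of $G_j$ and $G_k$ are at distance at least one. The off-diagonal blocks therefore give
$$\|\rho_{G_j}-\rho_{G_k}\|_F^2\ge2\sum_i\mu_i(\lambda_i-\mu_i)=2\eta(1-S).$$
If an estimate violates either inequality of the theorem, its nearest neighbor in the corresponding metric is the true state. It remains to show that any guess $\hat J$ of a uniform index $J$ is correct with probability at most $2e^{-H/12}$.

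*Step 4: adaptive protocols.* Fix the protocol's internal randomness. Let $\mathbb P$ be the law of $J$ and the outcomes when the input is $\rho_{G_J}$. Let $\mathbb P_0$ be the law when the input is $\bar\rho$; under it, the outcomes are independent of $J$.

Let $\chi_m$ correspond to the $m$th POVM and put $W_m=\sum_{i\le m}\chi_i(G_J)^2$. This is determined by $J$ and the first $m-1$ outcomes. Along any fixed transcript, the uniform mixture of the $M$ POVMs is itself a POVM, and its $\chi^2$-divergence is $W_M/M$. Since $64\eta M\le H/6$, Eq. (D2) gives
$$\mathbb P_0(W_M>H/6)\le e^{-H/3}.$$

Let $\kappa$ be the largest $m\in\{0,\dots,M\}$ with $W_m\le H/6$. It is a stopping time, because $W_{m+1}$ is known at time $m$. Let $\Lambda_m$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ after $m$ outcomes. Given $J$ and the past, the $\mathbb P_0$-mean of $\Lambda_m^2$ is $\Lambda_{m-1}^2(1+\chi_m(G_J)^2)$. So $\Lambda_m^2e^{-W_m}$ is a supermartingale, and $\mathbb E_0\Lambda_\kappa^2\le e^{H/6}$.

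The event $\mathcal E=\{\kappa<M\}\cup\{\hat J=J\}$ is determined at time $\kappa$. By Cauchy–Schwarz,
$$\mathbb P(\hat J=J)\le\mathbb E_0[\Lambda_\kappa\mathbf 1_{\mathcal E}]\le\sqrt{e^{H/6}\big(e^{-H/3}+1/N\big)}\le2e^{-H/12}.\qquad∎$$

*The logarithm in Theorem 2 is necessary.* Take $H$ large and apply the construction with $\lambda=(1)$ and $M_0=\lfloor H/384\rfloor$ copies. This gives $N$ pure states $\rho_j$ with pairwise fidelity at most $1/2$, which $M_0$ single-copy measurements identify with probability $o(1)$. Put $\gamma=N^{-3}$ and define rank-three states, embedded in $n+1$ qubits, by
$$\rho_j'=\operatorname{diag}\Big(\frac{1-\gamma}2+10j\gamma,\ \frac{1-\gamma}2-10j\gamma\Big)\oplus\gamma\rho_j.$$
Every normalized difference lies within $1/10$ of $\pm\operatorname{diag}(1,-1)/\sqrt2\oplus0$. So $N_{1/2}(\overline{\mathbb X})=2$, while the pairwise infidelities are at least $\gamma/2$.

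Let $M=\lfloor M_0/(10\gamma)\rfloor$. Deleting the terms $\pm10j\gamma$ changes the $M$-copy state by $O(\sqrt M N\gamma)=o(1)$ in trace norm. The resulting experiment can be simulated with a $\mathrm{Binomial}(M,\gamma)$ number of copies of $\rho_j$, and this number exceeds $M_0$ with probability at most $1/10$. Identification thus succeeds with probability at most $1/10+o(1)$. Whenever nearest-neighbor identification fails, the infidelity is at least $\gamma/8\gtrsim(\log M)/M$. In contrast, $S_\lambda(h/M)=O(1/M)$.

## Appendix E: Proof of Theorem 4

Assume $N=e^{h_B(t)}\ge2$, since otherwise there is nothing to prove. Take $t$-separated states $\rho_1,\dots,\rho_N$ within $2t$ of some $\rho_0\in\mathbb X$. The measurement identifies each of them with probability at least $2/3$. By Eq. (F1), there are purifications $\psi_j\in\mathbb C^{4^n}$ with $1-|\psi_0^\dagger\psi_j|^2\le4t^2$.

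In $\psi_j^{\otimes M}$, the number of tensor factors orthogonal to $\psi_0$ has mean at most $4Mt^2$. Let $\Pi$ project onto the symmetric vectors with at most $k=\lfloor400Mt^2\rfloor$ such factors. Markov's inequality gives $\|\Pi\psi_j^{\otimes M}\|^2\ge0.99$. Replacing $\psi_j^{\otimes M}$ by its normalized projection therefore changes any probability by at most $0.1$.

Any $N$ equally likely states supported on $\Pi$ are identified with probability at most $\operatorname{rank}(\Pi)/N$. Also $\operatorname{rank}\Pi\le\binom{4^n-1+k}k\le4^{nk}$. Hence $2/3\le0.1+4^{nk}/N$. As $N\ge2$, this forces $k\ge1$ and $\log N\le2nk\le800nMt^2$. ∎

## Appendix F: Auxiliary Materials

We use three standard facts about fidelity [20,23]. Let $\rho=AA^\dagger$ and $\rho'=A'A'^\dagger$ be states whose factors have equal size, and let $p,p'$ be their outcome distributions under any POVM. Then
$$\mathcal F(\rho,\rho')=\|A^\dagger A'\|_1,\qquad d_B(\rho,\rho')=\min_{U\text{ unitary}}\|A-A'U\|_F,\tag{F1}$$
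$$\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2\le d_B^2(\rho,\rho'),\tag{F2}$$
$$1-\mathcal F(\rho,\rho')\le\tfrac12\|\rho-\rho'\|_1.\tag{F3}$$

Let $O$ be Hermitian with $\|O\|\le1$, and put $\nu(\rho)=\sqrt{\operatorname{tr}(O^2\rho)}=\|OA\|_F$. Choose factors attaining the minimum in Eq. (F1), and write $\rho-\rho'=(A-A')A^\dagger+A'(A-A')^\dagger$. The triangle and Cauchy–Schwarz inequalities give
$$|\nu(\rho)-\nu(\rho')|\le d_B(\rho,\rho'),\qquad|\langle O,\rho-\rho'\rangle|\le d_B(\rho,\rho')\big(\nu(\rho)+\nu(\rho')\big).\tag{F4}$$

Consider tensor trains of Frobenius norm at most one, with $n$ cores of fixed sizes and $P$ entries in total. For $\xi\le1$, every $\xi$-separated set $\mathcal S$ of them satisfies
$$\log|\mathcal S|\lesssim P\log(2n/\xi).\tag{F5}$$
This follows from the argument of Ref. [1, Lemma 3]. In left-canonical form, the last core lies in a Frobenius unit ball and the others lie in spectral unit balls. Rounding each core to a $\xi/(2n)$-net of its ball moves the tensor by at most $\xi/2$.

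Finally, suppose the local entropy of $\mathbb X$ at scale $t$ is at most $H$. For every $t$-separated $\mathcal S\subset\mathbb X$, every $x\in\mathbb X$ and every integer $j\ge1$,
$$\#\{y\in\mathcal S:d(x,y)\le2^jt\}\le e^{jH}.\tag{F6}$$
The case $j=1$ is the definition. For the induction step, a maximal $2^jt$-separated subset of a ball of radius $2^{j+1}t$ in $\mathbb X$ has at most $e^H$ points and covers that ball at radius $2^jt$.

**Lemma 2** (a form of the Fuchs–Caves measurement [20]). *For any states $\alpha,\beta$, there is a Hermitian $O$ with $\|O\|\le1$ and $\operatorname{rank}(O+I)\le\operatorname{rank}\alpha$ such that*
$$g:=\langle O,\alpha-\beta\rangle=\langle O^2,\alpha+\beta\rangle\in\big[d_B^2(\alpha,\beta),\,2d_B^2(\alpha,\beta)\big].$$

*Proof.* First let $\beta$ be invertible, and put $Q=\beta^{-1/2}(\beta^{1/2}\alpha\beta^{1/2})^{1/2}\beta^{-1/2}$. Then $Q\succeq0$, $\operatorname{rank}Q=\operatorname{rank}\alpha$, $Q\beta Q=\alpha$ and $\operatorname{tr}[\beta(Q-I)^2]=d_B^2(\alpha,\beta)$.

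Take $O=(Q^2-I)(Q^2+I)^{-1}$, so that $O+I=2Q^2(Q^2+I)^{-1}$. Both inner products equal $\operatorname{tr}[\beta f(Q)]$ with $f(u)=(u^2-1)^2/(u^2+1)$. The bounds follow from $(u-1)^2\le f(u)\le2(u-1)^2$ for $u\ge0$.

For singular $\beta$, approximate it by invertible states and pass to a convergent subsequence of the observables. All the stated conditions are preserved under limits. ∎

**Lemma 3** (tournament). *Suppose the local entropy at scale $\epsilon$ is at most $H$. Let $x\in\mathcal N$ and $\xi\ge\epsilon$. Assume that for every scale $t\ge\xi$ and every $z\in\mathcal N_t$ with $98t\le d(x_t,z)\le202t$, each batch votes for $z$ over $x_t$ with probability at most $(\xi/4t)^2$. Then the output $\hat x$ satisfies $d(\hat x,x)\le200\xi$, except with probability $2e^{8H}2^{-L}$.*

*Proof.* A fixed $z$ wins a majority with probability at most $2^L(\xi/4t)^L=(\xi/2t)^L$. By Eq. (F6), there are at most $e^{8H}$ such points at each scale. Summing over the dyadic scales $t\ge\xi$ bounds the probability that any of them wins by $2e^{8H}2^{-L}$.

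Suppose none wins. If $d(x,y)>200\xi$, the match between $x$ and $y$ is played at a scale $t>\xi$, and $y_t$ is one of the points $z$ above. So $x$ beats $y$. The score of $x$ is thus at most $200\xi$, while every such $y$ has score greater than $200\xi$. No such $y$ is returned. ∎
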